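\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\title{Shallow Random Neural Networks versus Polynomials:\\ An Interior $L^2$ Inverse Theorem for Individual Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

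\begin{document}
\maketitle

\begin{abstract}
Shallow networks with random hidden weights (RaNNs) are popular trial spaces for partial differential equations (PDEs). We ask whether there is any function which they approximate at a better order than a classical spectral method. In fixed dimension and in the interior $L^2$ norm, the answer is no. Suppose that the hidden parameters are i.i.d.\ and that their density satisfies an envelope condition, as Gaussian, uniform and multivariate Student-$t$ densities do. Then for every locally bounded activation and every $u\in L^2$, some polynomial with $O(N)$ coefficients has error, on a given compact subset of the domain, at most a constant times the root-mean-square error of the best RaNN of width $N$. The constants depend neither on $u$ nor on the activation, the read-out weights are unrestricted, and there is no remainder term. Hence algebraic rates force local Besov regularity, and exponential rates force analyticity. For Fourier features with, for example, Gaussian weights, the converses also hold. Finally, for compactly supported solutions of the Porous Medium Equation with exponent $m$ in $\R^d$, on domains that meet the free boundary at late times, we show that the best possible rate is $N^{-\frac{m+1}{2(m-1)(d+1)}}$ and that such Fourier features attain it.
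\end{abstract}

\section{Introduction}
Solutions of non-linear PDEs develop free boundaries, shocks and thin layers, and resolving these structures accounts for much of the cost of a simulation. Neural networks are attractive here because they can adapt to the function they represent. Many solvers, however, draw the hidden weights at random and fit only the read-out layer. Such random neural networks (RaNNs) are much easier to train, and it is important to know how much adaptivity they retain.

Mehmood and Gonon \cite{MG} proved that RaNNs with heavy-tailed weights approximate sufficiently regular time-dependent functions at the dimension-free rate $N^{-1/2}$, where $N$ is the width. Their experiments suggest more. They observed the same rate in dimensions one to five, also with Gaussian weights, for the Barenblatt solution of the Porous Medium Equation (PME), which is too rough for their theorem. They asked how far the regularity assumption can be relaxed, what happens for Gaussian weights, and whether RaNNs suffer from spectral bias. Worst-case lower bounds cannot settle such questions, because they say nothing about the particular solution one wishes to compute.

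In this paper we prove a lower bound which applies to each function separately. Let $Q\subset\R^{d+1}$ be a bounded space-time domain, let $Q'\Subset Q$, and let the law of the hidden parameters be admissible (Definition~\ref{def:adm}). We show that for every locally bounded activation, every $u\in L^2(Q)$ and every $N$,
\begin{equation}\label{eq:intro}
\inf_{\deg p\le CN^{1/(d+1)}}\|u-p\|_{L^2(Q')}^2\;\le\; C\,\E\Big[\inf_{\text{read-out weights}}\|u-u_N\|^2_{L^2(Q)}\Big],
\end{equation}
where $p$ ranges over polynomials and $u_N$ is the RaNN. The constant depends on the dimension, but not on $u$, $N$ or the activation. The activation may even be designed with knowledge of $u$. So whatever structure a target has, these networks exploit it no better than polynomials do, up to constants. We use this to identify the regularity behind a given rate, and we use the same method to determine the true rate for the PME.

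\subsection{Related Works}
RaNNs go back to extreme learning machines and random features \cite{HZS,RR}. We refer to \cite{CCEY,MG} and the references there for their use in PDE solvers. Upper bounds are by now well developed. Fu and Wang \cite{FW} obtain the optimal Sobolev rate up to a logarithm for random sigmoidal features, Li, Mao and Xu \cite{LiMX} treat analytic activations with prescribed parameters, and Ming and Yu \cite{MY} prove spectral convergence of the random feature method. Optimality in this context usually refers to Kolmogorov widths, and hence to the worst function in a class.

Lower bounds for specific targets have mostly been studied in high dimension. Yehudai and Shamir \cite{YS} and Hsu et al.\ \cite{HSSV} construct hard targets by a dimension count, which \cite{HSSV} combines with symmetry of the weight law. Ghorbani et al.\ \cite{GMMM} show that random features on the sphere behave like polynomial regression of fixed degree as $d\to\infty$. Inequality \eqref{eq:intro} is a counterpart of their lower bound in the regime of numerical analysis, where $d$ is fixed and the degree is unbounded. We borrow from these works the idea of combining symmetry with a dimension count. Rotations are not sufficient for our purpose, and we use the affine group, which preserves neither the weight law nor the domain.

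The closest results in fixed dimension are the following. Liu, Mao and Xu \cite{LiuMX} prove inverse and saturation theorems for $\mathrm{ReLU}^k$ networks with well-separated deterministic parameters. Above smoothness $k+\frac12$, their inverse theorems need either a bound on the read-out weights or two separated parameter families. Attali \cite{Att} bounds the network error from below by the polynomial error up to an exponentially small term, for analytic activations and constrained coefficients. Both arguments rest on the regularity of the networks. Ours uses the randomness of the weights instead, and needs no smoothness, separation or coefficient bound.

Our proof gives a quantitative form of the classical fact that a finite-dimensional function space which is invariant under translations and dilations consists of polynomials \cite{Loe,AK}. Widths of group orbits have been studied by Ismagilov \cite{Ism} and, in connection with the stability of functional equations, by Shulman \cite{Shu}.

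\subsection{Contributions}
\begin{enumerate}
\item \textbf{Comparison with polynomials for every target.} For admissible weight laws we prove \eqref{eq:intro}, together with a version in probability that loses a logarithm (Theorem~\ref{thm:main}). For Fourier features we give a reverse inequality with an exponentially small remainder (Proposition~\ref{prop:fourier}).
\item \textbf{Inverse theorems.} For the same laws, the rate $N^{-s/(d+1)}$ forces local $B^s_{2,\infty}$ regularity, for every $s>0$, and the rate $\exp(-cN^{1/(d+1)})$ forces analyticity (Corollary~\ref{cor:inverse}). In particular, the rate $N^{-1/2}$ requires Besov smoothness of order $(d+1)/2$.
\item \textbf{Implications for non-linear PDEs.} Under a weaker condition on the law, we bound the error from below for every function with a smooth moving front (Theorem~\ref{thm:front}). This gives the exact rate of Fourier features for the PME, once the free boundary is smooth, and a resolution requirement for viscous shocks (Corollaries~\ref{cor:PME} and~\ref{cor:NS}).
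\end{enumerate}

\section{Preliminaries}

\subsection{Random Neural Networks}
Let $d\ge1$, $n=d+1$ and $z=(t,x)\in\R\times\R^d$. Throughout, $Q\subset\R^n$ is bounded, open and connected.

\begin{definition}\label{def:rann}
An \emph{activation} is a locally bounded Borel function $\sigma=(\sigma_1,\dots,\sigma_\kappa):\R\to\R^\kappa$. Let $\theta_i=(w_i,b_i)\in\R^n\times\R$ be i.i.d.\ with density $\pi$. The RaNNs of width $N$ form the random space
\[
V_N=\spn\{z\mapsto\sigma_j(w_i\cdot z-b_i):1\le i\le N,\ 1\le j\le\kappa\}.
\]
The \emph{RaNN error} of $u\in L^2(Q)$ is
\[
e_N(u;Q)=\Big(\E\inf_{v\in V_N}\|u-v\|^2_{L^2(Q)}\Big)^{1/2}.
\]
\end{definition}

The usual case is $\kappa=1$. \emph{Fourier features} are given by $\sigma=(\cos,\sin)$. For them $V_N$ does not depend on the biases, so any convenient bias law may be used. Since $e_N$ involves the best read-out weights, a lower bound on $e_N$ applies to every way of training them, including physics-informed ones.

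\subsection{Admissible weight distributions}
For $0<\eta\le 1/(4n)$ let $\cA_\eta=\{A\in\R^{n\times n}:\|A-I\|\le\eta\}$, with the operator norm. These matrices satisfy $\|A\|\le2$ and $\frac12\le\det A\le2$. Composing a neuron with the affine map $g(z)=Az+h$ changes its parameter from $(w,b)$ to $(A^Tw,\,b-w\cdot h)$. We denote the density of the new parameter by $\pi_g$.

\begin{definition}\label{def:adm}
The density $\pi$ is \emph{admissible} if there are $\eta_0\in(0,1/(4n)]$ and integrable functions $\pi_\pm\ge0$ with $\int\pi_->0$ such that
\[
\pi_-\le\pi_g\le\pi_+\qquad\text{whenever } A\in\cA_{\eta_0},\ |h|\le\eta_0 .
\]
It is \emph{weakly admissible} if this holds for those $A$ that are block diagonal with respect to $z=(t,x)$.
\end{definition}

\begin{remark}[Examples]\label{rmk:examples}
The change of parameter is linear and close to the identity. Hence $\pi$ is admissible if it is bounded below on some ball and $\pi(\theta)\le C(1+|\theta|)^{-n-1-\delta}$ for some $\delta>0$. This covers non-degenerate Gaussian laws, uniform laws on boxes and multivariate Student-$t$ laws. For $\mathrm{ReLU}^k$, the uniform law on the unit sphere of $\R^{n+1}$ gives the same $V_N$ as the standard Gaussian.

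The law of \cite{MG}, with $w=(\tau,\mathbf a)$, is
\begin{equation}\label{eq:pi}
\pi(\tau,\mathbf a,b)\propto(1+\tau^2)^{-\lambda_\tau}(1+|\mathbf a|^2)^{-\lambda_a}(1+b^2)^{-1}.
\end{equation}
It is admissible if $\lambda:=\min(\lambda_\tau,\lambda_a)>(d+2)/2$, and weakly admissible if $\lambda_\tau>1$ and $\lambda_a>(d+1)/2$. Indeed, we may take $\pi_+=Cp(w)(1+(|b|-|w|)_+^2)^{-1}$, where $p(w)=(1+|w|^2)^{-\lambda}$ in the first case and $p$ is the density of $w$ in the second. In both cases $\int(1+|w|)p(w)\,dw<\infty$, so $\pi_+$ is integrable.
\end{remark}

\subsection{Notation and structure of the paper}
We write $\|\cdot\|_\Omega$ for the $L^2(\Omega)$ norm, $B(z,r)$ for an open ball, $B_r=B(0,r)$ and $\Omega_\ell=\{z:B(z,\ell)\subset\Omega\}$. The polynomials of total degree at most $k$ on $\R^n$ form the space $\cP_k$, of dimension $\binom{k+n}{n}\asymp k^n$, and
\[
E_k(f;\Omega)=\inf_{p\in\cP_k}\|f-p\|_\Omega .
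\]
We use $\widehat f(\xi)=\int e^{-\ii\xi\cdot z}f(z)\,dz$, and $q(D)$ is the Fourier multiplier with symbol $q$. The constants $C,c>0$ may change from line to line. They never depend on the activation, the width or the polynomial degree. Section~\ref{sec:main} contains the main result, Section~\ref{sec:PDE} treats two non-linear PDEs, and Section~\ref{sec:num} revisits the experiments of \cite{MG}. The proofs are in Appendix~\ref{sec:proofs}.

\section{Lower bounds for RaNN approximations of individual functions}\label{sec:main}
The starting point is that a random network cannot be tuned to the position of its target. If it approximates $u$, then a network that is wider by a constant factor approximates the nearby affine images of $u$ as well.

\subsection{Obtaining a low-dimensional affine orbit}
\begin{definition}\label{def:comp}
Fix $\eta\in(0,1/(4n)]$. Let $\Omega$ be bounded and open, $M\ge1$ and $\eps\ge0$. A function $f\in L^2(\Omega)$ is \emph{$(M,\eps)$-compressible on $\Omega$} if the following holds. For every $r>0$ and every probability measure $\nu$ on $\{(A,h):A\in\cA_\eta,\ h+AB_r\subset\Omega\}$, there is a subspace $V\subset L^2(B_r)$ with $\dim V\le M$ and
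\[
\int\dist_{L^2(B_r)}\big(f(h+A\,\cdot),V\big)^2\,d\nu(A,h)\le\eps^2 .
\]
It is \emph{weakly compressible} if this holds for the measures $\nu$ under which $A$ is block diagonal.
\end{definition}

\begin{proposition}\label{prop:coupling}
Let $\pi$ be (weakly) admissible. There are $\eta$ and $C$, depending only on $\pi$, $Q$ and $\kappa$, such that for every activation and every $N\ge1$, each $u\in L^2(Q)$ is (weakly) $(CN,3e_N(u;Q))$-compressible on $Q$.
\end{proposition}

Neither the activation nor the randomness plays any further role in the proof of \eqref{eq:intro}.

\subsection{A mean value relation and rigidity of compressible functions}
A compressible function approximately solves a family of convolution equations, whose symbols have mass $O(M)$.

\begin{lemma}\label{lem:mean}
Let $f\in L^2(\R^n)$ be $(M,\eps)$-compressible on $\Omega$, let $r>0$, and let $\nu_0$ be a probability measure on $\cA_\eta$. There is a continuous function $\Lambda:\R^n\to[0,1]$ such that
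\[
\int_{\R^n}\Lambda\le\frac{(2\pi)^nM}{|B_r|},\qquad
\int\|f-\Lambda(A^TD)f\|^2_{\Omega_{4r}}\,d\nu_0(A)\le\frac{|\Omega|}{|B_r|}\,\eps^2 .
\]
If $\nu_0$ is supported on block-diagonal matrices, weak compressibility suffices.
\end{lemma}

Since $\cP_k$ is invariant under affine maps, any $f$ is $(\dim\cP_k,2E_k(f;\Omega))$-compressible. The core of the paper is that, in the interior, this is the only way to be compressible.

\begin{theorem}\label{thm:rigid}
Let $\Omega$ be bounded, open and connected, and let $\Omega'\Subset\Omega$. There is $C=C(\Omega,\Omega',\eta)$ such that every $f$ which is $(M,\eps)$-compressible on $\Omega$ satisfies
\[
E_K(f;\Omega')\le C\eps\qquad\text{whenever } K^n\ge CM .
\]
\end{theorem}

An outline of the proof is given in Appendix~\ref{sec:sketch}, and the full proof in Appendix~\ref{sec:proofrigid}.

\subsection{Random neural network approximation lower bounds}
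\begin{theorem}\label{thm:main}
Let $\pi$ be admissible and $Q'\Subset Q$. There is $C_0\ge1$, depending only on $\pi$, $Q$, $Q'$ and $\kappa$, such that for every activation, every $u\in L^2(Q)$ and all integers $N,k\ge1$ with $k^{d+1}\ge C_0N$,
\begin{equation}\label{eq:main}
E_k(u;Q')\le C_0\,e_N(u;Q).
\end{equation}
Moreover, for all $N,k\ge1$ with $E_k(u;Q')>0$,
\begin{equation}\label{eq:prob}
\Prob\Big(\inf_{v\in V_N}\|u-v\|_Q\le\frac{E_k(u;Q')}{2C_0}\Big)\le\frac{4C_0N}{k^{d+1}}\,\log\frac{2C_0\|u\|_Q}{E_k(u;Q')} .
\end{equation}
\end{theorem}

The next result shows that the degree $N^{1/(d+1)}$ is of the right order. It is in the spirit of the upper bounds in \cite{Mha,MY}, and we include a short proof of the form we need.

\begin{proposition}\label{prop:fourier}
Consider Fourier features, and suppose that the density of $w$ is bounded below on some ball. There is $C=C(\pi,Q)$ such that, for all $u\in L^2(Q)$, $k\ge1$ and $N\ge Ck^{d+1}$,
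\[
e_N(u;Q)\le E_k(u;Q)+Ce^{-k}\|u\|_Q .
\]
\end{proposition}

\begin{corollary}\label{cor:inverse}
Let $\pi$ be admissible, $u\in L^2(Q)$ and $s>0$. The activation may depend on $N$, with $\kappa$ fixed. In each line below, assume that the left-hand condition holds for every open cube $O\Subset Q$. Then
\begin{align*}
e_N(u;O)\lesssim N^{-s/(d+1)}&\quad\Longrightarrow\quad u\in B^s_{2,\infty,\mathrm{loc}}(Q),\\
\textstyle\sum_N N^{2s/(d+1)-1}e_N(u;O)^2<\infty&\quad\Longrightarrow\quad u\in H^s_{\mathrm{loc}}(Q),\\
e_N(u;O)\lesssim\exp(-c_ON^{1/(d+1)})\text{ for some }c_O>0&\quad\Longrightarrow\quad u\text{ is real analytic in }Q.
\end{align*}
For the Fourier features of Proposition~\ref{prop:fourier}, all three implications can be reversed.
\end{corollary}

\begin{remark}[Tuning and spectral bias]
Multiplying all weights and biases by a common factor only changes the activation. Theorem~\ref{thm:main} therefore covers every choice of this scale, even one that depends on $N$ and $u$. For example, integration by parts and the Bernstein inequality \eqref{eq:bernstein} show that $E_k(\cos(\xi\cdot z);Q')\ge c$ on a cube $Q'$ when $1\le k\le c|\xi|$. A single plane wave of large frequency $\xi$ thus needs $N\gtrsim|\xi|^{d+1}$ neurons to reach a small fixed error.
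\end{remark}

\begin{remark}[Sobolev norms]
If $\sigma\in C^{|\alpha|}$, then $\partial^\alpha V_N$ is contained in the network space with activation $\sigma^{(|\alpha|)}$. Hence $E_k(\partial^\alpha u;Q')^2\le C_0^2\,\E\inf_{v\in V_N}\|\partial^\alpha(u-v)\|_Q^2$ whenever $\partial^\alpha u\in L^2(Q)$ and $k^{d+1}\ge C_0N$. This gives lower bounds in the norms $H^p_tH^q_x$ of \cite{MG}, for integers $p,q$.
\end{remark}

\begin{remark}[The restriction to the interior is necessary]
Let $Q=(0,1)^n$, let $\pi$ be uniform on $[\frac12,2]^n\times[0,1]$, and for $L\ge1$ put $\sigma(y)=e^{-Ly}$ and $u=e^{-L(z_1+\dots+z_n)}$. Using only the neuron whose weight is closest to $(1,\dots,1)$, and rescaling $z$ by $L$, we see that $e_N(u;Q)/\|u\|_Q\to0$ as $N\to\infty$, uniformly in $L$. On the other hand, $u/\|u\|_Q$ tends weakly to zero as $L\to\infty$, so $E_k(u;Q)/\|u\|_Q\to1$ for each $k$. Thus Theorem~\ref{thm:main} fails for $Q'=Q$.
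\end{remark}

\section{Applications to non-linear PDEs}\label{sec:PDE}
We say that $u$ has a \emph{moving front of order $\gamma\ge0$} at $z_*\in Q$ if, near $z_*$,
\begin{equation}\label{eq:front}
u=a_0+a\,\phi_+^\gamma ,
\end{equation}
where $a_0,a,\phi$ are smooth, $\phi(z_*)=0$, and $a$, $\partial_t\phi$, $\nabla_x\phi$ are non-zero at $z_*$. Here $\phi_+^0=\mathbf 1_{\{\phi>0\}}$, so that order zero is a jump. For such functions weak admissibility is enough.

\begin{theorem}\label{thm:front}
Let $\pi$ be weakly admissible, let $u\in L^2(Q)$ have a moving front of order $\gamma$ at some point of $Q$, and put $\varsigma=(\gamma+\frac12)/(d+1)$. There is $c=c(u,\pi,Q,\kappa)>0$ such that
\[
e_N(u;Q)\ge cN^{-\varsigma}
\]
for every activation and every $N\ge1$. Moreover, for each $\delta\in(0,1)$ there is $c_\delta>0$ such that, for $N\ge2$, we have $\inf_{v\in V_N}\|u-v\|_Q\ge c_\delta(N\log N)^{-\varsigma}$ with probability at least $1-\delta$.
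\end{theorem}

\subsection{Porous Medium Equation}
For $m>1$ consider
\begin{equation}\label{eq:PME}
\partial_tu=\Delta(u^m)\quad\text{on }(0,\infty)\times\R^d,\qquad u(0,\cdot)=u_0 ,
\end{equation}
where $u_0\ge0$ is bounded, compactly supported and has positive mass. We use the following regularity result.
\begin{itemize}
\item Theorem 2 of \cite{KKV}: there is a time $T_*=T_*(u_0)$ such that, for $t>T_*$, the free boundary is a smooth hypersurface, $u^{m-1}$ is $C^\infty$ in $\{u>0\}$ up to the free boundary, and $\nabla_xu^{m-1}\ne0$ there.
\end{itemize}
For the Barenblatt solution, the explicit formula gives these properties with $T_*=0$.

\begin{corollary}\label{cor:PME}
Let $u$ be the solution of \eqref{eq:PME} or a Barenblatt solution. Suppose that $Q=(t_0,T)\times D$, with $t_0>T_*$, meets the free boundary. If $\pi$ is weakly admissible, then for every activation and every $N\ge1$,
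\[
e_N(u;Q)\ge c\,N^{-\frac{m+1}{2(m-1)(d+1)}} .
\]
For the Fourier features of Proposition~\ref{prop:fourier}, the matching bound $e_N(u;Q)\le CN^{-\frac{m+1}{2(m-1)(d+1)}}$ holds.
\end{corollary}

In this setting the rate $N^{-1/2}$ is therefore impossible when $d>2/(m-1)$, and Gaussian Fourier features achieve it otherwise. There is no conflict with the PME bounds of \cite{MG}, which concern strictly positive solutions.

\subsection{Compressible Navier-Stokes Equations}
In Lagrangian mass coordinates, the one-dimensional system with viscosity $\mu$ reads
\[
\partial_tv-\partial_xu=0,\qquad\partial_tu+\partial_xp(v)=\mu\,\partial_x(v^{-1}\partial_xu).
\]
The viscous shocks of \cite{DP}, which serve as a benchmark in \cite{MG}, have specific volume $v^\mu(t,x)=\mathfrak v((x-st)/\mu)$ with speed $s\neq0$. The profile $\mathfrak v$ is bounded, does not depend on $\mu$, and tends exponentially fast to distinct limits $v_\pm$ at $\pm\infty$.

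\begin{corollary}\label{cor:NS}
Let $v^\mu$ be of this form, let $Q\subset\R^2$ meet the line $x=st$, and let $\pi$ be weakly admissible. There is $c>0$, independent of $\mu$ and of the activation, such that
\[
e_N(v^\mu;Q)\ge cN^{-1/4}\qquad\text{for }1\le N\le c\mu^{-2}.
\]
\end{corollary}

Although $v^\mu$ is a smooth function of the single variable $x-st$, the network cannot profit from this until its width is comparable to the size of a uniform space-time grid of spacing $\mu$.

\section{Comparison with numerical illustrations}\label{sec:num}
We report no new experiments. Those of \cite{MG} fit Fourier features by ridge regression to the Barenblatt solution with $m=2$. The weights are Gaussian, multivariate Student-$t$, or drawn from \eqref{eq:pi} with $\lambda_\tau=3$ and $\lambda_a=(d+5)/2$. Both bounds of Corollary~\ref{cor:PME} apply to each of these laws. The log-log slopes measured for \eqref{eq:pi} compare with the exact exponents as follows.
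\begin{center}
\begin{tabular}{lccccc}
\toprule
$d$&1&2&3&4&5\\
\midrule
Slope measured in \cite[Table 1]{MG}&$-0.49$&$-0.53$&$-0.58$&$-0.60$&$-0.52$\\
Exponent of $e_N$&$-3/4$&$-1/2$&$-3/8$&$-3/10$&$-1/4$\\
\bottomrule
\end{tabular}
\end{center}
For $d\ge3$ the measured slopes cannot persist as $N\to\infty$, however the read-out weights are chosen. For $d=1$ the best read-out weights converge faster asymptotically than was observed.

\section{Conclusion}
For admissible weight laws, a shallow random network is, up to constants, no more expressive in the interior $L^2$ norm than a polynomial space of comparable dimension. This holds for each target and each activation. Any gain in the order of approximation must therefore come from outside this setting, for instance from a sampling law adapted to the solution, from trained hidden weights, from a non-linear output map, or from boundary effects.

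We have not tracked how $C_0$ grows with $d$, so our results do not decide questions of tractability as $d\to\infty$. They also leave open the case of fully connected deep random networks, whose last-layer features are not independent.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:coupling}}
\begin{proof}
\textbf{Step 1: one network for all affine maps.} We couple the laws $\pi_g$ by rejection sampling. Let $(\theta_i,y_i)_{i\ge1}$ be i.i.d.\ and uniform on $\{(\theta,y):0\le y\le\pi_+(\theta)\}$. Let $\mathsf T$ be the index of the $N$-th point that falls below the graph of $\pi_-$, so that $\E\mathsf T=N\int\pi_+/\int\pi_-$. Let $\overline V$ be the span of the neurons with parameters $\theta_1,\dots,\theta_{\mathsf T}$.

Fix $g$ as in Definition~\ref{def:adm}. The parameters of the first $N$ points below the graph of $\pi_g$ are i.i.d.\ with density $\pi_g$. Their indices are at most $\mathsf T$, because $\pi_g\ge\pi_-$. Hence $\overline V$ contains a space with the same law as $\{v\circ g:v\in V_N\}$.

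\textbf{Step 2: localisation.} Put $\eta=\eta_0/(1+\sup_Q|z|)$, and choose $z_1,\dots,z_J\in Q$ such that every point of $Q$ is within distance $\eta$ of one of them. Given $r$ and $\nu$, let $V\subset L^2(B_r)$ be spanned by the functions $v(z_j+\cdot)$ with $v\in\overline V$ and $j\le J$. Then $\dim V\le\kappa J\mathsf T$.

Suppose that $A\in\cA_\eta$ and $h+AB_r\subset Q$, with $A$ block diagonal in the weak case. Choose $j$ with $|h-z_j|\le\eta$. The map
\[
g(z)=h+A(z-z_j)=Az+(h-z_j)+(I-A)z_j
\]
is allowed in Definition~\ref{def:adm}, and $v(h+Ay)=(v\circ g)(z_j+y)$. Step 1 and $\det A\ge\frac12$ give
\[
\E\dist\big(u(h+A\,\cdot),V\big)^2\le2e_N(u;Q)^2 .
\]
Integrate this against $\nu$. By Markov's inequality, with probability at least $1/3$ we have both $\mathsf T\le3\E\mathsf T$ and $\int\dist(u(h+A\,\cdot),V)^2d\nu\le6e_N(u;Q)^2$. Any such realisation of $V$ has the required properties.
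\end{proof}

\subsection{Proof of Lemma~\ref{lem:mean}}
\begin{proof}
We may assume that $\Omega_{4r}\ne\emptyset$, so that $\Omega_{2r}$ has positive measure. Apply Definition~\ref{def:comp} to the product of $\nu_0$ and the uniform law on $\Omega_{2r}$. Let $P$ be the orthogonal projection of $L^2(B_r)$ onto the resulting space $V$, and let $(v_j)$ be an orthonormal basis of $V$, extended by zero. With the unit vectors $\mathsf e_\xi(y)=|B_r|^{-1/2}e^{\ii\xi\cdot y}$, define
\[
\Lambda(\xi)=\|P\mathsf e_\xi\|_{B_r}^2=|B_r|^{-1}\sum_j|\widehat{v_j}(\xi)|^2 .
\]
Then $0\le\Lambda\le1$, and Plancherel's theorem gives the bound on $\int\Lambda$.

The operator $T_Af(h,y)=|B_r|^{-1/2}f(h+Ay)$ is an isometry from $L^2(\R^n)$ into $L^2(\R^n\times B_r)$. The Fourier transform of $T_Af$ in $h$ is $\widehat f(\xi)\,\mathsf e_{A^T\xi}(y)$. If $P$ acts in the variable $y$, it follows that $T_A^*PT_A=\Lambda(A^TD)$, and so
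\[
f-\Lambda(A^TD)f=T_A^*(I-P)T_Af .
\]
The adjoint is $T_A^*F(z)=|B_r|^{-1/2}\int_{B_r}F(z-Ay,y)\,dy$. It has norm one, and for $z\in\Omega_{4r}$ it involves only the values of $F$ on $\Omega_{2r}\times B_r$. Therefore
\[
\|f-\Lambda(A^TD)f\|^2_{\Omega_{4r}}\le|B_r|^{-1}\int_{\Omega_{2r}}\dist\big(f(h+A\,\cdot),V\big)^2\,dh .
\]
Integrating against $\nu_0$ completes the proof.
\end{proof}

\subsection{Sketching the proof of Theorem~\ref{thm:rigid}}\label{sec:sketch}
The symbol $\Lambda$ has mass $O(M)$, so $1-\Lambda$ is close to one on average around each frequency $|\xi|\gg M^{1/n}$. We combine the equations of Lemma~\ref{lem:mean}, in the manner of Calder\'on's reproducing formula, into an exact high-pass filter. With the cut-off functions of analytic microlocal analysis \cite[\S\S1.4, 8.4]{Hor}, localising this filter costs only an exponentially small error (Lemma~\ref{lem:band}). This proves the theorem up to a remainder $e^{-cK}\|f\|$.

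To remove the remainder, we first treat polynomial $f$ by algebra, at the price of an exponentially large constant (Lemma~\ref{lem:alg}). We then pass to a ball on which the polynomial approximation error of $f$ is almost maximal. On this ball the exponential gain can be made to exceed the exponential loss.

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{sec:proofrigid}
We begin with some elementary facts. If $f$ is $(M,\eps)$-compressible on $\Omega$, then the following are immediate from the definition.
\begin{itemize}
\item[(C1)] The property passes to open subsets of $\Omega$. It also passes to $\rho^{n/2}f(z_0+\rho\,\cdot)$ on $(\Omega-z_0)/\rho$, for all $z_0$ and $\rho>0$.
\item[(C2)] If $p\in\cP_k$, then $f-p$ is $(M+\dim\cP_k,\eps)$-compressible.
\item[(C3)] If $\|f-\tilde f\|_\Omega\le\delta$, then $\tilde f$ is $(M,\eps+2\delta)$-compressible.
\end{itemize}
For a polynomial $p$ with values in a Hilbert space, let $|p|_1$ be the sum of the norms of its monomial coefficients. For a fixed non-empty bounded open set $O$, in any number of variables,
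\begin{equation}\label{eq:coef}
C^{-K}|p|_1\le\|p\|_O\le C^K|p|_1\qquad(\deg p\le K,\ K\ge1).
\end{equation}
The first inequality follows by expanding $p$ in tensor Legendre polynomials on a cube inside $O$. Next, if $O_1,\dots,O_J$ are fixed balls with connected union $O$, then
\begin{equation}\label{eq:chain}
E_k(f;O)\le C^k\max_jE_k(f;O_j)\qquad(k\ge1).
\end{equation}
Indeed, the best approximations on two intersecting balls differ on the intersection by at most twice this maximum. We apply \eqref{eq:coef} on the intersection and sum along chains of balls.

Finally, let $\vartheta\in(0,1)$ and $\rho>0$, and suppose that $\widehat F$ is supported in $\{|\xi|\le R\}$ with $R=\vartheta K/(2e\rho)$. Taylor expansion of $e^{\ii\xi\cdot z}$ in the inversion formula gives
\begin{equation}\label{eq:taylor}
E_K(F;B_\rho)\le CR^{n/2}\frac{(R\rho)^{K+1}}{(K+1)!}\|F\|_{\R^n}\le C\vartheta^K\|F\|_{\R^n}.
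\end{equation}

\begin{lemma}\label{lem:band}
There is $c_0=c_0(n,\eta)>0$ with the following property. For every bounded open $\Omega$ and every $\ell>0$ there is $C$ such that, if $f$ is $(M,\eps)$-compressible on $\Omega$ and $R^n\ge CM$, then
\[
\|f-F\|_{\Omega_\ell}\le C\eps+Ce^{-c_0\ell R}\|f\|_\Omega
\]
for some $F$ with $\supp\widehat F\subset\{|\xi|\le R\}$ and $\|F\|_{\R^n}\le\|f\|_\Omega$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the convolution equations.} Extend $f$ by zero. For $1\le i\le n$ and $s\in B_\eta$, define $A_{i,s}\in\cA_\eta$ by $A_{i,s}^T\xi=\xi+\xi_is$. Apply Lemma~\ref{lem:mean} with $r=\ell/8$ and with $(i,s)$ uniformly distributed. The functions $G_{i,s}=f-\Lambda(A_{i,s}^TD)f$ satisfy
\begin{equation}\label{eq:G}
\sum_i\int_{B_\eta}\|G_{i,s}\|_{\Omega_{\ell/2}}\,ds\le C\eps,\qquad\|G_{i,s}\|_{\R^n}\le\|f\|_\Omega .
\end{equation}

\textbf{Step 2: a reproducing formula.} Let $J\ge n+1$ be an integer, to be chosen later. Convolve $\mathbf 1_{B_{3/4}}$ with $J$ copies of a fixed non-negative radial mollifier, rescaled to have support in $B_{1/(4J)}$. The result is a smooth radial function $\beta$ with $0\le\beta\le1$, which equals one on $B_{1/2}$ and vanishes outside $B_1$. Placing each derivative on a different mollifier gives
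\begin{equation}\label{eq:beta}
|\partial_v^j\beta|\le(C_nJ|v|)^j\qquad(v\in\R^n,\ 0\le j\le J).
\end{equation}
Put $\delta=\eta/(4\sqrt n)$, and for $\omega\ne0$ define
\[
\beta_\omega(\xi)=\beta\Big(\frac{\xi-\omega}{\delta|\omega|}\Big),\qquad
Z=\int\beta_\omega(\xi)\frac{d\omega}{|\omega|^n},\qquad
Y(\omega)=\int\beta_\omega(\zeta)(1-\Lambda(\zeta))\,d\zeta .
\]
By invariance under rotations and dilations, $Z$ does not depend on $\xi\ne0$, and $Z\ge c(n,\eta)$. Since $\int\Lambda\le CM$, the assumption $R^n\ge CM$, with $C$ large enough, ensures that
\begin{equation}\label{eq:Y}
Y(\omega)\ge\tfrac12|B_{\delta|\omega|/2}|\qquad\text{for }|\omega|\ge R/2 .
\end{equation}
Let $i(\omega)$ be the first index that maximises $|\omega_i|$, and set
\[
q_{i,s}(\xi)=\frac1Z\int_{\{|\omega|\ge R/2,\ i(\omega)=i\}}\beta_\omega(\xi)\,\beta_\omega(\xi+\xi_is)\,\frac{|\xi_i|^n}{Y(\omega)}\,\frac{d\omega}{|\omega|^n}.
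\]
If $\xi\in\supp\beta_\omega$ and $i=i(\omega)$, then $|\xi_i|\ge|\omega|/(2\sqrt n)$, and hence $\eta|\xi_i|\ge2\delta|\omega|$. So $\beta_\omega$ vanishes outside $B(\xi,\eta|\xi_i|)$, and the substitution $\zeta=\xi+\xi_is$ gives
\[
\int_{B_\eta}\beta_\omega(\xi+\xi_is)\big(1-\Lambda(\xi+\xi_is)\big)|\xi_i|^n\,ds=Y(\omega).
\]
Consequently
\[
\sum_i\int_{B_\eta}q_{i,s}(\xi)\big(1-\Lambda(A_{i,s}^T\xi)\big)\,ds=\frac1Z\int_{|\omega|\ge R/2}\beta_\omega(\xi)\frac{d\omega}{|\omega|^n}=:1-\varphi(\xi).
\]
The function $\varphi$ is radial, takes values in $[0,1]$ and vanishes for $|\xi|\ge R$. With $F=\varphi(D)f$ we obtain
\begin{equation}\label{eq:repr}
f-F=\sum_i\int_{B_\eta}q_{i,s}(D)G_{i,s}\,ds .
\end{equation}

\textbf{Step 3: decay of the kernels.} In this step the constants depend only on $n$ and $\eta$. Write $q=q_{i,s}$. In its defining integral we have $|\xi|/2\le|\omega|\le2|\xi|$, and this set has bounded measure for $d\omega/|\omega|^n$. On $\supp\beta_\omega$ the sign of $\xi_i$ is constant, so $|\xi_i|^n$ is a polynomial there. By \eqref{eq:beta} and \eqref{eq:Y}, for $j\le J$ the $j$-th derivative in $\xi_l$ of each of the three factors is bounded by $C(CJ/|\omega|)^j$. The Leibniz rule gives
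\[
|q|\le C_1,\qquad|\partial_{\xi_l}^Jq(\xi)|\le C_1(C_1J/|\xi|)^J,\qquad q=0\ \text{on }B_{R/4}.
\]
Since $J\ge n+1$, the function $\partial^J_{\xi_l}q$ is integrable, and its $L^1$ norm bounds $|z_l^J\check q(z)|$, where $\check q$ is the convolution kernel of $q(D)$. Choosing $l$ with $|z_l|\ge|z|/\sqrt n$, we find that away from the origin $\check q$ is a function with
\[
|\check q(z)|\le C_2R^n\Big(\frac{C_2J}{R|z|}\Big)^J .
\]
Now take $J=\lfloor\ell R/(4eC_2)\rfloor$. Because $M\ge1$, we have $J\ge n+1$ once the constant in the hypothesis on $R$ is large enough. With $c_0=1/(8eC_2)$,
\begin{equation}\label{eq:tail}
\int_{|z|\ge\ell/4}|\check q(z)|\,dz\le C(\ell R)^ne^{-J}\le Ce^{-c_0\ell R}.
\end{equation}

\textbf{Step 4: conclusion.} Split $G_{i,s}$ into its parts inside and outside $\Omega_{\ell/2}$. For the first part use $|q|\le C_1$. The second part is supported at distance at least $\ell/2$ from $\Omega_\ell$, so \eqref{eq:tail} and Young's inequality apply. Thus
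\[
\|q_{i,s}(D)G_{i,s}\|_{\Omega_\ell}\le C_1\|G_{i,s}\|_{\Omega_{\ell/2}}+Ce^{-c_0\ell R}\|f\|_\Omega ,
\]
and the lemma follows from \eqref{eq:G} and \eqref{eq:repr}.
\end{proof}

\begin{lemma}\label{lem:alg}
There is $C_*=C_*(n,\eta)\ge1$ with the following property. If $p\in\cP_K$ is $(M,\eps)$-compressible on $B_3$, and $1\le k\le K$ satisfies $\dim\cP_k>M$, then $E_k(p;B_1)\le C_*^K\eps$.
\end{lemma}

\begin{proof}
Take $r=1$ and let $\nu$ be uniform on $\{\|A-I\|<\eta,\ |h|<1\}$. Let $\Pi$ be the projection of $L^2(B_1)$ onto the orthogonal complement of the resulting space $V$. The map $(A,h)\mapsto\Pi[p(h+A\,\cdot)]$ is an $L^2(B_1)$-valued polynomial of degree at most $K$, and its $L^2(\nu)$ norm is at most $\eps$. By \eqref{eq:coef}, each of its coefficients has norm at most $C^K\eps$.

Write $p(z)=\sum_\alpha p_\alpha z^\alpha$, and let $(\Gamma_{ij})$, $1\le i\le n$, $0\le j\le n$, be non-negative integers. By the multinomial theorem, the coefficient of $\prod_i\big(h_i^{\Gamma_{i0}}\prod_{j\ge1}A_{ij}^{\Gamma_{ij}}\big)$ is a positive integer multiple of $p_\alpha\Pi[y^{\alpha'}]$, where
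\[
\alpha_i=\sum_{j\ge0}\Gamma_{ij},\qquad\alpha'_j=\sum_i\Gamma_{ij}\quad(j\ge1).
\]
Every pair with $|\alpha'|\le|\alpha|$ arises in this way, because a non-negative integer matrix can have any prescribed row and column sums with equal totals. Hence
\begin{equation}\label{eq:product}
|p_\alpha|\,\|\Pi[y^{\alpha'}]\|_{B_1}\le C^K\eps\qquad\text{whenever }|\alpha'|\le|\alpha| .
\end{equation}
Since $\dim\cP_k>\dim V$, some element of $\cP_k$ of norm one is fixed by $\Pi$. Expanding it in monomials and using \eqref{eq:coef}, we find $\alpha'$ with $|\alpha'|\le k$ and $\|\Pi[y^{\alpha'}]\|_{B_1}\ge C^{-k}$. By \eqref{eq:product}, $|p_\alpha|\le C^K\eps$ for all $|\alpha|\ge k$. Discarding these terms of $p$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let $k\ge1$ be the least integer with $\dim\cP_k>M$. Then $k\le CM^{1/n}$ and $M+\dim\cP_k\le Ck^n$.

\textbf{Step 1: an estimate with a remainder.} Let $f$ be $(M,\eps)$-compressible on a bounded open set $O$, let $O'\subset O_\ell\cap B_\rho$, and let $\vartheta\in(0,1)$. Subtract from $f$ its best approximation on $O$ from $\cP_k$, and use (C2). Lemma~\ref{lem:band} with $R=\vartheta K/(2e\rho)$, followed by \eqref{eq:taylor}, gives
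\begin{equation}\label{eq:star}
E_K(f;O')\le C\eps+C\big(\vartheta^K+e^{-c_0\ell\vartheta K/(2e\rho)}\big)E_k(f;O)\qquad\text{for }K\ge Ck .
\end{equation}
Here $C$ depends only on $O,\ell,\rho,\vartheta,\eta$.

Now fix $\vartheta=1/(2C_*)$. Then fix $L>3$ so large that $c_0(L-3)\vartheta/(6e)\ge\log(1/\vartheta)$. This is possible because $c_0$ does not depend on the domain. For $O=B_L$ and $O'=B_3$, \eqref{eq:star} becomes
\begin{equation}\label{eq:gain}
E_K(f;B_3)\le C\eps+C(2C_*)^{-K}E_k(f;B_L)\qquad\text{for }K\ge Ck ,
\end{equation}
where $C$ depends only on $n$ and $\eta$.

\textbf{Step 2: an almost extremal ball.} For the function $f$ of the theorem, define
\[
S=\sup\{E_k(f;B(z,\rho)):B(z,2L\rho)\subset\Omega\}\le\|f\|_\Omega<\infty .
\]
We claim that $S\le C^k\eps$. Choose a ball in this supremum on which $E_k\ge S/2$. The rescaling in (C1) preserves $S$, so in proving the claim we may assume that this ball is $B_1$ and that $B_{2L}\subset\Omega$. Every ball $B(z,\frac12)$ with $z\in B_L$ then occurs in the supremum. Covering $B_L$ by a fixed finite family of these balls, we obtain from \eqref{eq:chain} that $E_k(f;B_L)\le C^kS$.

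Let $K=\lambda k$ for a large integer $\lambda$, and let $p\in\cP_K$ be the best approximation of $f$ on $B_3$. By \eqref{eq:gain},
\[
\delta:=\|f-p\|_{B_3}\le C\eps+(2C_*)^{-K}C_3^kS ,
\]
where $C$ and $C_3$ do not depend on $\lambda$. By (C3), $p$ is $(M,\eps+2\delta)$-compressible on $B_3$. Lemma~\ref{lem:alg} now yields
\[
\frac S2\le E_k(f;B_1)\le\delta+C_*^K(\eps+2\delta)\le C\,C_*^{\lambda k}\eps+3\,(2^{-\lambda}C_3)^kS .
\]
Fix $\lambda=\lambda(n,\eta)$ such that \eqref{eq:gain} applies and $2^{-\lambda}C_3\le1/12$. The last term is then at most $S/4$, which proves the claim.

\textbf{Step 3: removing the exponential loss.} Since $\Omega$ is connected, there are finitely many balls from the definition of $S$ whose union $O$ is connected and contains $\overline{\Omega'}$. They can be chosen depending only on $\Omega$, $\Omega'$ and $L$. By \eqref{eq:chain} and Step 2, $E_k(f;O)\le C_4^k\eps$. Apply \eqref{eq:star} once more, now with $O'=\Omega'$ and $\vartheta=\frac12$. For $K\ge Ck$ we obtain
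\[
E_K(f;\Omega')\le C\eps+Ce^{-cK}C_4^k\,\eps .
\]
The right-hand side is at most $2C\eps$ once $K/k$ exceeds a suitable constant. Since $k\le CM^{1/n}$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Inequality \eqref{eq:main} follows from Proposition~\ref{prop:coupling} and Theorem~\ref{thm:rigid}. For \eqref{eq:prob}, let $\eps>0$ and $\mathsf p=\Prob(\inf_{v\in V_N}\|u-v\|_Q\le\eps)$. The space $V_{jN}$ contains $j$ independent copies of $V_N$, and its distance from $u$ never exceeds $\|u\|_Q$. Hence
\begin{equation}\label{eq:boost}
e_{jN}(u;Q)^2\le\eps^2+e^{-j\mathsf p}\|u\|_Q^2\qquad(j\ge1).
\end{equation}
Take $\eps=E_k(u;Q')/(2C_0)$ and $j=\lfloor k^n/(C_0N)\rfloor$. If $j=0$, the right-hand side of \eqref{eq:prob} exceeds one. Otherwise \eqref{eq:main} gives $e_{jN}(u;Q)\ge2\eps$, and \eqref{eq:boost} implies that $j\mathsf p\le2\log(\|u\|_Q/\eps)$. Since $j\ge k^n/(2C_0N)$, this proves \eqref{eq:prob}.
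\end{proof}

\subsection{Proof of Proposition~\ref{prop:fourier}}
\begin{proof}
As in \cite{Mha}, we produce monomials by differencing in the weights. Let $B$ be a ball on which the density of $w$ is bounded below, and let $K=2k$. The Remez inequality \cite{BG} states that $\sup_B|p|\le C_5^K\sup_X|p|$ for all $p\in\cP_K$ and all measurable $X\subset B$ with $|X|\ge|B|/2$. So each of the sets
\[
\{w\in B:|p(w)|\ge\tfrac12C_5^{-K}\textstyle\sup_B|p|\},\qquad p\in\cP_K,
\]
fills at least half of $B$, and has probability greater than some fixed $\epsilon_0>0$. These sets have the form $B\cap\{\tilde p\ge0\}$ with $\tilde p\in\cP_{2K}$, so their VC dimension is at most $\mathsf v=\dim\cP_{2K}$. By the $\epsilon$-net theorem \cite{BEHW}, for $N\ge\mathsf v$ the points $w_1,\dots,w_N$ meet all of them, except with probability at most $2(2eN/\mathsf v)^{\mathsf v}2^{-\epsilon_0N/2}$. This is at most $e^{-2k}$ when $N\ge Ck^n$.

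On the good event, \eqref{eq:coef} gives $|p|_1\le C^K\max_{w_i\in B}|p(w_i)|$ for all $p\in\cP_K$. Fix $\alpha$ with $|\alpha|\le k$. By the Hahn--Banach theorem there are real numbers $c_i$, which vanish unless $w_i\in B$, such that $\sum|c_i|\le C^K$ and $\sum c_ip(w_i)$ is the coefficient of $w^\alpha$ in $p$, for all $p\in\cP_K$. Taylor expansion then gives, uniformly on $Q$,
\[
\sum_ic_ie^{\ii w_i\cdot z}=\frac{(\ii z)^\alpha}{\alpha!}+O\Big(\frac{C^K}{K!}\Big).
\]
Multiply by $\alpha!\,\ii^{-|\alpha|}$ and take real parts. This shows that $z^\alpha$ is within $C^kk!/(2k)!\le C^k/k!$ of $V_N$. The best approximation $p\in\cP_k$ of $u$ satisfies $|p|_1\le C^k\|u\|_Q$, so on the good event
\[
\inf_{v\in V_N}\|u-v\|_Q\le E_k(u;Q)+\frac{C^k}{k!}\|u\|_Q\le E_k(u;Q)+Ce^{-k}\|u\|_Q .
\]
The bad event adds at most $e^{-k}\|u\|_Q$ to $e_N(u;Q)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:inverse}}
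\begin{proof}
Take concentric cubes $O''\Subset O'\Subset O$ around a given point. By Theorem~\ref{thm:main} on $O$ and monotonicity of $E_k$, the three hypotheses imply, respectively,
\[
E_k(u;O')\lesssim k^{-s},\qquad\sum_kk^{2s-1}E_k(u;O')^2<\infty,\qquad E_k(u;O')\lesssim e^{-ck}.
\]
The rest is classical. Legendre's equation gives $\int_{-1}^1(1-y^2)p'(y)^2dy\le k(k+1)\int_{-1}^1p(y)^2dy$ for univariate $p$ of degree at most $k$. Iterating on nested cubes, we obtain
\begin{equation}\label{eq:bernstein}
\|p\|_{H^j(O'')}\le C_jk^j\|p\|_{O'}\qquad(p\in\cP_k).
\end{equation}
Apply this, with an integer $j>s$, to the differences of the best approximations of degrees $2^{l+1}$ and $2^l$. As in \cite[Ch.~7]{DL}, it follows that $u$ lies in the interpolation space $(L^2(O''),H^j(O''))_{s/j,q}$, with $q=\infty$ in the first case and $q=2$ in the second. These spaces are $B^s_{2,\infty}(O'')$ and $H^s(O'')$. In the third case the Legendre coefficients of $u$ on $O'$ decay exponentially, so its Legendre series converges uniformly in a complex neighbourhood of $O'$.

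For the converses, truncate the Fourier transform and apply \eqref{eq:taylor} with $\vartheta=1/e$. This shows that, for $f\in L^2(\R^n)$ and any fixed bounded open set $O$,
\begin{equation}\label{eq:jackson}
E_k(f;O)\le\|\widehat f\,\|_{\{|\xi|\ge ck\}}+Ce^{-k}\|f\|_{\R^n}.
\end{equation}
In the first two cases, take $f=\chi u$ with $\chi\in C_c^\infty(Q)$ equal to one on $O$, and use Proposition~\ref{prop:fourier}. In the third case, combine that proposition with Bernstein's theorem that $E_k(u;O)$ decays exponentially when $u$ is analytic near the closed cube $\overline O$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:front}}
\begin{proof}
\textbf{Step 1: localisation.} Multiply \eqref{eq:front} by a smooth cut-off function. This gives a compactly supported function $f$ of the same form, with $f=u$ on a ball $B(z_*,8r)\subset Q$. We may assume that $\partial_t\phi$ and $\nabla_x\phi$ do not vanish near $\supp f$, and that $a$ has no zero in this ball.

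Fix an integer $j>\gamma+\frac12$. The $j$-th difference of $a\phi_+^\gamma$ with a small step $h$ is $O(|h|^\gamma)$ where $|\phi|\le C|h|$, and $O(|h|^j|\phi|^{\gamma-j})$ elsewhere. The $j$-th difference of $f$ therefore has $L^2$ norm $O(|h|^{\gamma+1/2})$. By Plancherel's theorem and averaging over $|h|\le c/R$,
\begin{equation}\label{eq:ftail}
\|\widehat f\,\|_{\{|\xi|\ge R\}}\le CR^{-\gamma-1/2}.
\end{equation}

\textbf{Step 2: the mean value relation.} Apply Proposition~\ref{prop:coupling}, and then Lemma~\ref{lem:mean} on $B(z_*,8r)$, with $\nu_0$ uniform on the block-diagonal matrices in $\cA_\eta$. Put $\overline\Lambda(\xi)=\int\Lambda(A^T\xi)\,d\nu_0(A)$. If both components of $\xi=(\xi_t,\xi_x)$ are non-zero, then under $\nu_0$ the vector $A^T\xi$ has a density bounded by $C|\xi_t|^{-1}|\xi_x|^{-d}$. Hence
\begin{equation}\label{eq:Lbar}
0\le\overline\Lambda(\xi)\le\min\Big(1,\frac{CN}{|\xi_t||\xi_x|^d}\Big),\qquad\|f-\overline\Lambda(D)f\|_{B(z_*,4r)}\le Ce_N(u;Q).
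\end{equation}

\textbf{Step 3: a test function.} The Fourier transform of $y_+^\gamma$ does not vanish on $(1,2)$. We can therefore choose $\psi$ with $\widehat\psi\in C_c^\infty(1,2)$ and $\int_0^\infty y^\gamma\overline{\psi(y)}\,dy=1$. All moments of $\psi$ vanish. Let $0\le\chi\in C_c^\infty(B(z_*,4r))$ with $\chi(z_*)>0$, and put $\Psi_R=\chi\,\psi(R\phi)$ for $R\ge1$. By the coarea formula, $\|\Psi_R\|_{\R^n}\le CR^{-1/2}$ and
\begin{equation}\label{eq:pair}
\langle f,\Psi_R\rangle=\int\big(G_0(y)+G(y)y_+^\gamma\big)\overline{\psi(Ry)}\,dy=G(0)R^{-\gamma-1}+O(R^{-\gamma-2}),
\end{equation}
where $G_0,G\in C_c^\infty(\R)$ and $G(0)=\int_{\{\phi=0\}}a\chi/|\nabla\phi|\ne0$.

Let $\Sigma$ be a compact neighbourhood of $\{\lambda\nabla\phi(z):1\le\lambda\le2,\ z\in\supp\chi\}$ on which $\xi_t\ne0$ and $\xi_x\ne0$. The function $\Psi_R$ is a superposition of the functions $\chi e^{\ii R\lambda\phi}$, $1\le\lambda\le2$. For $\xi\notin R\Sigma$ we have $|R\lambda\nabla\phi-\xi|\ge c(R+|\xi|)$ on $\supp\chi$, so integration by parts gives $|\widehat{\Psi_R}(\xi)|\le C_l(R+|\xi|)^{-l}$ for every $l$. On $R\Sigma$ we have $\overline\Lambda\le CNR^{-n}$ and $|\xi|\ge cR$. Together with \eqref{eq:ftail}, this yields
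\[
|\langle\overline\Lambda(D)f,\Psi_R\rangle|\le CNR^{-n}R^{-\gamma-1}+CR^{-\gamma-2}.
\]
Take $R^n$ to be a large constant multiple of $N$. Then \eqref{eq:Lbar} and \eqref{eq:pair} give
\[
\tfrac12|G(0)|R^{-\gamma-1}\le|\langle f-\overline\Lambda(D)f,\Psi_R\rangle|\le Ce_N(u;Q)R^{-1/2},
\]
which is the bound $e_N(u;Q)\ge cN^{-\varsigma}$.

\textbf{Step 4: the bound in probability.} In \eqref{eq:boost} take $j=\lceil C_\delta\log N\rceil$ and $\eps=\frac c2(jN)^{-\varsigma}$. By Step 3, $e^{-j\mathsf p}\|u\|_Q^2\ge\frac34c^2(jN)^{-2\varsigma}$. If $C_\delta$ is large enough, this forces $\mathsf p\le\delta$ for all $N\ge2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:PME}}
\begin{proof}
In the set $\{u>0\}$, the function $v=u^{m-1}$ solves $\partial_tv=mv\Delta v+\frac m{m-1}|\nabla_xv|^2$. At a free boundary point with $t>T_*$ we therefore have $\partial_tv=\frac m{m-1}|\nabla_xv|^2\ne0$. Let $\phi$ be a smooth local extension of $v$ across the free boundary. Then $u=\phi_+^{1/(m-1)}$ near this point, which is a moving front of order $\gamma=1/(m-1)$. Since $\gamma+\frac12=\frac{m+1}{2(m-1)}$, the lower bound follows from Theorem~\ref{thm:front}.

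For the upper bound, let $\zeta\in C_c^\infty(T_*,\infty)$ equal one on $[t_0,T]$. The function $f=\zeta(t)u$ has compact support, by finite speed of propagation. A partition of unity writes it as a finite sum of compactly supported functions that are either smooth or of the form $a\phi_+^\gamma$ with $\nabla\phi\neq0$. Hence $f$ satisfies \eqref{eq:ftail}, and \eqref{eq:jackson} gives $E_k(u;Q)\le Ck^{-\gamma-1/2}$. Proposition~\ref{prop:fourier} with $k\asymp N^{1/(d+1)}$ completes the proof for large $N$. For the remaining $N$, use $e_N(u;Q)\le\|u\|_Q$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:NS}}
\begin{proof}
The inviscid shock $v^0=v_-+(v_+-v_-)\mathbf 1_{\{x>st\}}$ has a moving front of order zero. Theorem~\ref{thm:front} with $d=1$ gives $e_N(v^0;Q)\ge c_1N^{-1/4}$. Exponential convergence of the profile gives $\|v^\mu-v^0\|_Q\le C\mu^{1/2}$. By the triangle inequality,
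\[
e_N(v^\mu;Q)\ge c_1N^{-1/4}-C\mu^{1/2}\ge\tfrac12c_1N^{-1/4}
\]
whenever $N\le(c_1/(2C))^4\mu^{-2}$.
\end{proof}

\end{document}
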